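\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{center}
{\LARGE A short proof of the strong uniform convergence rate of the linear wavelet estimator of a copula density}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\\
We give an elementary proof of the theorem of Seck and Mamane on the almost sure uniform error of the rank-based linear wavelet estimator of a multivariate copula density. One union bound controls both the empirical scaling coefficients and the number of observations near the support of each scaling function. The effect of the ranks then follows from a Lipschitz inequality. No entropy estimate, Talagrand inequality or exact limit law is needed. The argument also removes the additive $o(1)$ from the original statement and allows a wider range of resolution levels.

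\medskip
\noindent\textbf{Keywords:} Copula density, Wavelet estimator, Ranks, Almost sure uniform rates.

\section{Introduction}

Let $(X_1,\ldots,X_d)$, $d\ge2$, be a random vector with continuous marginal distribution functions $F_1,\ldots,F_d$. Its dependence structure is carried by the law of $(F_1(X_1),\ldots,F_d(X_d))$, whose distribution function is called the copula. We assume that this law has a density $c$ on $(0,1)^d$, the copula density. Since the margins are unknown, $c$ is usually estimated from the ranks of a sample.

Kernel estimators of $c$ need a correction at the faces of the cube, such as reflection \cite{gm} or a probit transformation \cite{gcp}. Wavelets are an alternative. Genest, Masiello and Tribouley \cite{gmt} introduced the rank-based linear wavelet estimator and studied its quadratic risk. Autin, Le Pennec and Tribouley \cite{aut} did the same for thresholded estimators. For a directly observed sample, the almost sure uniform behaviour of wavelet density estimators is described by Massiani \cite{mas}, Varron \cite{var}, and Gin\'e and Nickl \cite{gn}.

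Seck and Mamane \cite{sm} considered the rank-based linear estimator $\hat c_{j_n}$, with resolution level $j_n$, in supremum norm. Their principal result, Theorem 3.1, states that for $c$ of regularity $t$,
\begin{equation}\label{old}
\|\hat c_{j_n}-c\|_\infty=O\left(\sqrt{\frac{j_n2^{dj_n}}{n}}+2^{-j_nt}\right)+o(1)\qquad\text{a.s.}
\end{equation}
(All references to \cite{sm} are to the arXiv version.) Their proof goes through an exact limit law for the estimator with known margins. The half of that law needed for \eqref{old} uses a discretization of the cube, entropy bounds for VC-type classes and Talagrand's inequality. The ranks are treated by expanding a $d$-fold product, and they account for the term $o(1)$. Swanepoel, Seck and Mamane \cite{ssm} later obtained the optimal almost sure rate for a different estimator, a ratio of wavelet density estimators.

The purpose of this note is to prove \eqref{old} directly, and without the $o(1)$. At level $j$ we apply the scalar Bernstein inequality to $O(2^{dj})$ functions: the scaling functions, and the indicators of cubes slightly larger than their supports. The first family controls the estimator with known margins. The second shows that passing to ranks changes only a fraction $O(2^{-dj})$ of the summands in each coefficient, which makes the rank error negligible.

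The ingredients have precedents. Gin\'e and Nickl \cite[Section 1 and the comments after Proposition 1]{gn} point out that finite-dimensional methods, in particular Bernstein's inequality, suffice for compactly supported densities. Our dyadic blocking is the classical one, which they also use. Treating ranks by a mean value bound and a count of the observations affected goes back to the quadratic risk calculations of \cite{gmt,aut}, and the bias argument is standard. Our contribution is to combine these ideas so that a single estimate gives both random terms, almost surely and at the right order.

Section 2 describes the basis and the estimator. Section 3 contains the theorem and its proof. Appendix A states the two classical probabilistic facts that we use, and Appendix B carries out the union bound.

\section{Wavelet bases and estimation procedure}

Let $\phi$ be a compactly supported father wavelet. As in \cite{sm}, we work with boundary-adapted scaling functions on $[0,1]$, such as those of Cohen, Daubechies and Vial \cite{cdv}. At each level $j\ge j_0$ they form an orthonormal family $\{\phi_{j,l}:l\in\Lambda_j\}$ in $L_2([0,1])$, where $\Lambda_j\subset\mathbb Z$ has at most $2^{j+1}$ elements. In \cite{cdv}, $\Lambda_j=\{1,\ldots,2^j\}$. The family consists of the interior translates of $2^{j/2}\phi(2^j\cdot)$ and of a fixed number of edge functions, which are fixed finite combinations of translates restricted to $[0,1]$. We use two features of the construction.
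\begin{itemize}
\item[(W.1)] There is a constant $L$, independent of $j$ and $l$, such that on $[0,1]$
$$\phi_{j,l}(u)=2^{j/2}\sum_{r\in\mathbb Z,\ |r-l|\le L}a_{j,l,r}\,\phi(2^ju-r),\qquad |a_{j,l,r}|\le L.$$
\item[(W.2)] If every polynomial of degree at most $N$ is a locally finite combination of the integer translates of $\phi$, then the restrictions of these polynomials to $[0,1]$ lie in the span of $\{\phi_{j,l}:l\in\Lambda_j\}$.
\end{itemize}
Any orthonormal family with these properties may be used. One exists for every $\phi$: following Meyer \cite{mey}, restrict all translates to $[0,1]$ and orthonormalize those that cross an endpoint. The edge functions are implicit in the notation of \cite{sm}, but they cannot be omitted. Indeed, if $\phi$ is supported in $[0,B]$, the plain translates with $1\le l\le2^j$ all vanish on $(0,2^{-j})$.

For $\bk\in\Lambda_j^d$ and $\bu\in[0,1]^d$, put
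$$\phi_{j,\bk}(\bu)=\prod_{m=1}^d\phi_{j,k_m}(u_m),\qquad g_{j,\bk}=2^{-dj/2}\phi_{j,\bk}.$$
The orthogonal projection onto the span $V_j$ of these functions has kernel
$$K_j(\bu,\bv)=2^{dj}\sum_{\bk\in\Lambda_j^d}g_{j,\bk}(\bu)g_{j,\bk}(\bv).$$

Let $(X_{i1},\ldots,X_{id})$, $i\ge1$, be independent copies of $(X_1,\ldots,X_d)$, and let $F_{mn}(x)=n^{-1}\sum_{i\le n}\ind\{X_{im}\le x\}$. Set
$$\bU_i=(F_1(X_{i1}),\ldots,F_d(X_{id})),\qquad \hat\bU_i=(F_{1n}(X_{i1}),\ldots,F_{dn}(X_{id})).$$
We write $P$ for the law of $\bU_1$, which has density $c$, and
$$Pf=\E f(\bU_1),\qquad P_nf=\frac1n\sum_{i=1}^nf(\bU_i),\qquad \hat P_nf=\frac1n\sum_{i=1}^nf(\hat\bU_i).$$
The rank-based linear wavelet estimator at level $j$ is
\begin{equation}\label{est}
\hat c_j=\sum_{\bk\in\Lambda_j^d}(\hat P_n\phi_{j,\bk})\,\phi_{j,\bk}=2^{dj}\sum_{\bk\in\Lambda_j^d}(\hat P_ng_{j,\bk})\,g_{j,\bk}.
\end{equation}

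\section{Almost sure behaviour of the estimator}

Let $\tilde c_j$ be the estimator with known margins, defined by \eqref{est} with $P_n$ in place of $\hat P_n$. We use the same decomposition as \cite{sm}:
\begin{equation}\label{dec}
\hat c_{j_n}-c=(\hat c_{j_n}-\tilde c_{j_n})+(\tilde c_{j_n}-\E\tilde c_{j_n})+(\E\tilde c_{j_n}-c)=:R_n+D_n+B_n.
\end{equation}
Throughout, $I=(0,1)$, $\|\cdot\|_\infty$ is the supremum norm on $I^d$, $|\cdot|$ is the maximum norm on $\R^d$, and
$$\varepsilon_n=\sqrt{\frac{j_n2^{dj_n}}{n}}.$$
Our hypotheses are the following.
\begin{itemize}
\item[(H.1)] The father wavelet $\phi$ has compact support and a bounded derivative.
\item[(H.2)] The integers $j_n$ satisfy $j_n/\log\log n\to\infty$ and $\varepsilon_n\to0$.
\end{itemize}

\begin{remark}{\rm
Both follow from the assumptions of \cite[Theorem 3.1]{sm}. There, $(j_n)$ must also be monotone and satisfy $n/(j_n2^{(d+1)j_n})\to\infty$, which is stronger than $\varepsilon_n\to0$.}
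\end{remark}

By (H.1), $\phi$ is bounded and Lipschitz. Hence (W.1) provides a constant $A\ge1$ such that, for all $j$, $\bk$ and all $\bu,\bv\in[0,1]^d$,
\begin{gather}
|g_{j,\bk}(\bu)|\le A\,\ind\{|2^j\bu-\bk|\le A\},\label{loc}\\
|g_{j,\bk}(\bu)-g_{j,\bk}(\bv)|\le A2^j|\bu-\bv|.\label{lip}
\end{gather}
By \eqref{loc}, at most $(2A+1)^d$ of the $g_{j,\bk}$ are nonzero at any point. So, for all real numbers $a_\bk$,
\begin{equation}\label{max}
\Big\|\sum_{\bk}a_\bk\,g_{j,\bk}\Big\|_\infty\le A(2A+1)^d\max_{\bk}|a_\bk|.
\end{equation}
Define the enlarged supports $Q_{j,\bk}=\{\bu\in[0,1]^d:|2^j\bu-\bk|\le A+1\}$. If $c$ is bounded, then
\begin{equation}\label{mass}
P(Q_{j,\bk})\le b\,2^{-dj},\qquad b=(2A+2)^d\|c\|_\infty.
\end{equation}
The next proposition serves for both $D_n$ and $R_n$. It concerns the finite family
$$\mathcal F_j=\{A^{-1}g_{j,\bk}:\bk\in\Lambda_j^d\}\cup\{\ind_{Q_{j,\bk}}:\bk\in\Lambda_j^d\}.$$

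\begin{proposition}\label{p1}
If $c$ is bounded and {\rm(H.1)}, {\rm(H.2)} hold, then almost surely
$$2^{dj_n}\max_{f\in\mathcal F_{j_n}}|P_nf-Pf|=O(\varepsilon_n).$$
\end{proposition}
\textbf{Proof.} This is a union bound, written out in Appendix B.

\medskip
We now specify the smoothness assumptions. Write $t=s+\alpha$, with $s\ge0$ an integer and $0<\alpha\le1$. As in \cite{sm}, a function in $B^t_{\infty,\infty}$ is bounded and has $\alpha$-H\"older partial derivatives of order $s$ on $I^d$. Let $c\in B^t_{\infty,\infty}$, and let $N$ be an integer with $t<N+1$. By Taylor's formula there is a constant $H$ such that, for every $\bu\in I^d$ and $\rho>0$, some polynomial $p$ of degree at most $N$ satisfies
\begin{equation}\label{tay}
|c(\bv)-p(\bv)|\le H\rho^t\qquad\text{for all }\bv\in I^d\text{ with }|\bv-\bu|\le\rho.
\end{equation}
(For integer $t$, the symbol $B^t_{\infty,\infty}$ often denotes the larger Zygmund class. Then \eqref{tay} still holds by Whitney's inequality \cite{dl}, which bounds the best uniform approximation of degree $N$ on a box by a constant times the largest difference of order $N+1$ on that box. We use only \eqref{tay} and the boundedness of $c$.)

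\medskip
\noindent\textit{Condition} $1(N)$: the weak derivatives of $\phi$ up to order $N$ exist and belong to $L_r(\R)$ for some $1\le r\le\infty$.

\medskip
It is classical that if a compactly supported father wavelet satisfies Condition $1(N)$, then every polynomial of degree at most $N$ is a locally finite combination of its integer translates \cite[Chapter 8]{hkt}. By (W.2) and tensorization, $V_j$ then contains all polynomials of degree at most $N$ in $d$ variables.

\begin{theorem}\label{main}
Let $d\ge2$. Assume {\rm(H.1)}, {\rm(H.2)} and Condition $1(N)$, and let $c\in B^t_{\infty,\infty}$ with $0<t<N+1$. Then almost surely
$$\sup_{\bu\in I^d}|\hat c_{j_n}(\bu)-c(\bu)|=O\left(\sqrt{\frac{j_n2^{dj_n}}{n}}+2^{-j_nt}\right).$$
\end{theorem}
\textbf{Proof.} Write $j=j_n$. We bound the three terms of \eqref{dec}, and all estimates hold almost surely.

\smallskip
\emph{The deviation.} We have $D_n=2^{dj}\sum_\bk(P_ng_{j,\bk}-Pg_{j,\bk})\,g_{j,\bk}$. Thus \eqref{max} and Proposition \ref{p1} give $\|D_n\|_\infty=O(\varepsilon_n)$.

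\smallskip
\emph{The ranks.} Let $\delta_n=\max_m\sup_x|F_{mn}(x)-F_m(x)|$, so that $|\hat\bU_i-\bU_i|\le\delta_n$ for all $i\le n$. Chung's law (Appendix A), the inequality $d\ge2$ and (H.2) give
$$2^j\delta_n=O\left(\sqrt{\frac{2^{2j}\log\log n}{n}}\right)=o(\varepsilon_n).$$
In particular $2^j\delta_n\le1$ for large $n$. For such $n$, if $\bU_i\notin Q_{j,\bk}$, then $g_{j,\bk}$ vanishes at both $\bU_i$ and $\hat\bU_i$, by \eqref{loc}. Together with \eqref{lip}, this shows that
\begin{equation}\label{key}
|g_{j,\bk}(\hat\bU_i)-g_{j,\bk}(\bU_i)|\le A2^j\delta_n\,\ind_{Q_{j,\bk}}(\bU_i).
\end{equation}
Average over $i$, then apply \eqref{mass} and Proposition \ref{p1}. Uniformly in $\bk$,
$$2^{dj}|\hat P_ng_{j,\bk}-P_ng_{j,\bk}|\le A2^j\delta_n\cdot2^{dj}P_n(Q_{j,\bk})\le A2^j\delta_n\,\big(b+O(\varepsilon_n)\big).$$
By \eqref{max},
\begin{equation}\label{rank}
\|R_n\|_\infty=O\left(2^{j}\sqrt{\frac{\log\log n}{n}}\right)=o(\varepsilon_n).
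\end{equation}

\emph{The bias.} Fix $\bu\in I^d$ and put $\rho=2A2^{-j}$. By \eqref{loc} and \eqref{max}, $K_j(\bu,\bv)$ vanishes for $|\bv-\bu|>\rho$ and is bounded in absolute value by $A^2(2A+1)^d2^{dj}$. Hence $\int|K_j(\bu,\bv)|\,d\bv\le A'$, where $A'$ depends only on $A$ and $d$. Take $p$ as in \eqref{tay}. Since $p\in V_j$, we have $\int K_j(\bu,\bv)p(\bv)\,d\bv=p(\bu)$. Since also $\E\tilde c_j(\bu)=\int K_j(\bu,\bv)c(\bv)\,d\bv$,
$$|B_n(\bu)|=\left|\int_{I^d}K_j(\bu,\bv)(c-p)(\bv)\,d\bv-(c-p)(\bu)\right|\le(A'+1)H\rho^t.$$
Thus $\|B_n\|_\infty=O(2^{-jt})$, and the theorem follows. $\square$

\begin{remark}{\rm
The choice $2^{j_n}\asymp(n/\log n)^{1/(2t+d)}$ satisfies (H.2) for every $t>0$, and Theorem \ref{main} then gives
$$\|\hat c_{j_n}-c\|_\infty=O\big((\log n/n)^{t/(2t+d)}\big)\qquad\text{a.s.}$$
This is the rate announced in \cite[Remark 3]{sm}. It does not follow from \eqref{old} itself, because of the $o(1)$. Moreover, the conditions of \cite{sm} allow this choice of $j_n$ only for $t>1/2$.}
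\end{remark}

\begin{remark}{\rm
The indicator in \eqref{key} is essential. Without it one gets only $\|R_n\|_\infty=O(2^{(d+1)j_n}\sqrt{\log\log n/n})$, which is the bound derived in \cite{sm}. The last step of that calculation replaces $2^{(d+1)j_n}$ by its square root. The bound itself need not tend to zero under the stated hypotheses, as $2^{j_n}\asymp n^{1/(d+2)}$ shows. Estimate \eqref{rank} gains a factor $2^{-dj_n}$ and closes this gap.}
\end{remark}

\begin{remark}{\rm
The exact limit law for $D_n$ in \cite[Proposition 3.1]{sm} is neither used nor reproved here. Estimate \eqref{rank}, which requires no smoothness of the bounded density $c$, shows that $\hat c_{j_n}$ and $\tilde c_{j_n}$ are asymptotically indistinguishable at the scale $\varepsilon_n$ of that law. The same holds for ranks divided by $n+1$, since this adds at most $1/n$ to $\delta_n$.}
\end{remark}

\section*{Appendix A: Two classical results}

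\textbf{Chung's law of the iterated logarithm} \cite{chung}. Let $G_n$ be the empirical distribution function of the first $n$ terms of an i.i.d.\ real sequence with continuous distribution function $G$. Then almost surely
$$\limsup_{n\to\infty}\sqrt{\frac{2n}{\log\log n}}\ \sup_{x\in\R}|G_n(x)-G(x)|=1.$$

\noindent\textbf{A maximal Bernstein inequality.} Let $Y_1,Y_2,\ldots$ be i.i.d.\ with $|Y_1|\le1$ and $\E Y_1^2\le v$, and let $S_n=\sum_{i\le n}(Y_i-\E Y_i)$. If $M$ is a positive integer and $0<x\le Mv$, then
\begin{equation}\label{bern}
\PP\Big(\max_{n\le M}|S_n|>2\sqrt{Mvx}\Big)\le2e^{-x}.
\end{equation}
We recall the usual proof. Put $\lambda=\sqrt{x/(Mv)}\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E e^{\pm\lambda Y_1}\le\exp(\pm\lambda\E Y_1+\lambda^2v)$, and so $\E e^{\pm\lambda S_M}\le e^x$. Now apply Doob's maximal inequality to the two submartingales $e^{\pm\lambda S_n}$ at the level $e^{2x}$.

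\section*{Appendix B: Proof of Proposition \ref{p1}}

Put $v_j=b2^{-dj}$ and $x_j=(d+1)j$. Each $f\in\mathcal F_j$ satisfies $|f|\le\ind_{Q_{j,\bk}}$ for some $\bk$, so $|f|\le1$ and $Pf^2\le v_j$ by \eqref{mass}. Let $E_j$ be the event that
$$\max_{n\le2^q}\,n\,|P_nf-Pf|>2\sqrt{2^qv_jx_j}$$
for some $f\in\mathcal F_j$ and some integer $q$ with $1\le q\le2^j$ and $x_j\le2^qv_j$. There are at most $2\cdot2^{d(j+1)}\cdot2^j$ such pairs $(f,q)$, so \eqref{bern} gives
$$\PP(E_j)\le2^{d+2}\,(2/e)^{(d+1)j}.$$
By the Borel--Cantelli lemma, almost surely only finitely many $E_j$ occur.

Now take $j=j_n$ and $q=\lceil\log_2n\rceil$. For large $n$, the two conditions in (H.2) give $q\le2^j$ and $x_j\le nv_j\le2^qv_j$, respectively. Almost surely $E_{j_n}$ fails for large $n$, because $j_n\to\infty$. As $n\le2^q\le2n$, we conclude that
$$2^{dj}\max_{f\in\mathcal F_j}|P_nf-Pf|\le\frac{2^{dj}}{n}\cdot2\sqrt{2nv_jx_j}=\sqrt{8b(d+1)}\;\varepsilon_n.\qquad\square$$

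\end{document}
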